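# Short Runs and Small Separators for Petri Nets up to a Factor of Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability in Petri nets is Ackermann-complete, so neither shortest runs nor smallest Presburger separators admit a primitive recursive bound. The continuous relaxation asks whether some multiple of the source marking reaches the same multiple of the target. It is decidable in polynomial time, and Blondin and Esparza have shown that it has separators of polynomial size.

We show that a gap of five copies already removes the Ackermannian behaviour. Consider a net with $d$ places in which the number of transitions, the weights and the markings $m_{\rm src},m_{\rm tgt}$ are bounded by $n$. We prove that: (a) if $m_{\rm src}$ reaches $m_{\rm tgt}$, then $5m_{\rm src}$ reaches $5m_{\rm tgt}$ within $n^{2^{O(d^2\log d)}}$ steps; (b) if $5m_{\rm src}$ does not reach $5m_{\rm tgt}$, then $(m_{\rm src},m_{\rm tgt})$ has an existential Presburger separator whose size obeys the same bound.

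Hence the least $k$ such that $km_{\rm src}$ reaches $km_{\rm tgt}$ can be approximated within factor $5$ in exponential space, whereas every factor below $2$ is Ackermann-hard. We further show that, if $5$ is replaced by the number of transitions plus one, then a single formula of polynomial size serves for all pairs of markings.

## 1. Introduction

Many verification questions about concurrent systems reduce to reachability in Petri nets: can a marking $m_{\rm src}$ reach a marking $m_{\rm tgt}$? Both answers have certificates. A positive answer is certified by a run. By a theorem of Leroux [Ler12] (see also [BLS26]), a negative answer is certified by a *separator*, i.e., a Presburger formula that holds at $m_{\rm src}$, is preserved by all transitions, and fails at $m_{\rm tgt}$. However, the problem is Ackermann-complete [LS19, Ler21, CO21], so both certificates can be enormous. Elementary bounds are known in very small dimension, most recently for four counters [Yan26], but they fail already for a fixed number of places [Ler21, CO21].

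Tools therefore rely on relaxations, notably on the *continuous* semantics, in which transitions fire in fractional amounts [FH15, BFHH17]. Continuous reachability holds iff $km_{\rm src}$ reaches $km_{\rm tgt}$ for some $k\ge 1$. We call the least such $k$ the *denominator* of the pair. It is also the least number of copies of a system that can jointly reach their targets. Finiteness of the denominator is decidable in polynomial time [FH15], and a finite denominator is at most exponential [BER21]. When it is infinite, Blondin and Esparza [BE24] construct a separator in polynomial time.

So, telling denominator $1$ from denominator $\infty$ is easy, while telling $1$ from $2$ is Ackermann-hard. Where does the hardness disappear? Does it take unboundedly many copies to obtain elementary certificates? In this paper, we show that five copies suffice.

**Theorem 1.1.** *Let $\mathcal N$ be a Petri net with $d\ge2$ places. Let $n\ge2$ bound its number of transitions, its weights, and the entries of the markings $m_{\rm src}$ and $m_{\rm tgt}$.*

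1. *If $m_{\rm src}$ reaches $m_{\rm tgt}$, then $5m_{\rm src}$ reaches $5m_{\rm tgt}$ in at most $n^{2^{O(d^2\log d)}}$ steps.*
2. *If $5m_{\rm src}$ does not reach $5m_{\rm tgt}$, then $(m_{\rm src},m_{\rm tgt})$ has an existential Presburger separator, computable in time $n^{2^{O(d^2\log d)}}$.*

The bounds are doubly exponential, like Rackoff's bound for coverability [Rac78], and polynomial in $n$ for each fixed $d$. They give an algorithm that, in exponential space, either establishes that $m_{\rm src}$ does not reach $m_{\rm tgt}$, or finds a run in which transitions fire by fifths. The theorem does not *decide* whether $5m_{\rm src}$ reaches $5m_{\rm tgt}$. That problem is still Ackermann-hard, as one sees by multiplying all weights by $5$. For the approximation of denominators in a net with transitions $T$, we obtain the following picture.

| Factor | Complexity | Reference |
|---|---|---|
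| below $2$ | Ackermann-hard | Corollary 7.1 |
| $5$ | exponential space; polynomial space for fixed $d$ | Corollary 7.1 |
| $\lvert T\rvert+1$ | polynomial time with an NP oracle | Corollary 7.1 |
| exponential | polynomial time | [FH15, BER21] |

To our knowledge, no primitive recursive algorithm was known for any constant factor.

Let us outline the proof. We construct five short runs, each of which leaves surplus tokens to the next. Rackoff's argument gives a first run that ends in $m_{\rm tgt}$ plus a surplus on all places that ever become large. Applied backwards, it gives a fifth run that consumes such a surplus. The two surpluses differ, and converting one into the other may require borrowing more tokens than either contains. So, the second and fourth runs imitate the given run at a much smaller scale, respectively up to and from the moments at which places peak. They produce far larger surpluses that nearly agree. The third run removes the remaining difference.

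Several ingredients come from earlier work. Spare copies are used to keep places marked in [FH15, BER21], where exponentially many are needed. Lemma 6.1 is Rackoff's argument in its form for simultaneous unboundedness (cf. [Dem13]). A gap between small and large places is also exploited for mutual reachability in [Ler13]. Sequences of strongly connected graphs, and the pattern of pumping up and then down, come from the decidability proofs [May81, Kos82]. The nested walks of Section 5 adapt a construction that Zuleger [Zul20] uses for lower bounds on termination time.

Section 2 fixes notation. Section 3 obtains separators from runs in which few steps are checked, and reduces Theorem 1.1 to a statement about such runs. Sections 4 to 6 prove that statement. Finally, Section 7 derives the approximation results.

## 2. Preliminaries

**Numbers and vectors.** We write $[a..b]$ for $\{a,\dots,b\}$. For a vector $x$, we write $\|x\|$ for the largest absolute value of an entry, and $|x|$ for the sum of these absolute values, called the *size* of $x$. The vector $x|_S$ agrees with $x$ on $S$ and is zero elsewhere.

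**Petri nets.** A *Petri net* $\mathcal N$ has finite sets $P$ of places and $T$ of transitions, and vectors $\Delta^-_t,\Delta^+_t\in\mathbb N^P$ for each $t\in T$, whose entries are the *weights*. Let $\Delta_t:=\Delta_t^+-\Delta_t^-$. A *marking* is a vector of $\mathbb N^P$. We write $m\xrightarrow{t}m+\Delta_t$ if $m\ge\Delta_t^-$, and $\xrightarrow{*}$ for the reachability relation. A run remains a run if the same marking is added to all its markings. The *transpose* of $\mathcal N$ exchanges $\Delta^-_t$ and $\Delta^+_t$. We define
$$\mathrm{den}(m,m'):=\inf\{k\ge1: km\xrightarrow{*}km'\}.$$
For example, if the only transition moves two tokens from $p$ to $q$, then moving a single token has denominator $2$. Throughout, $d$ and $n$ are as in Theorem 1.1.

**Separators and bi-separators.** We use the notions of [BE24], over the naturals. A *separator* for $(m_{\rm src},m_{\rm tgt})$ is a Presburger formula $\varphi(m)$ that holds at $m_{\rm src}$, fails at $m_{\rm tgt}$, and is preserved by firing transitions. A formula $\psi(m,m')$ is *bi-invariant* if it is preserved by firing a transition forwards from $m'$ or backwards from $m$. It is a *bi-separator* if, moreover, it holds at $(m_{\rm src},m_{\rm src})$ and $(m_{\rm tgt},m_{\rm tgt})$, and fails at $(m_{\rm src},m_{\rm tgt})$.

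**Graphs and circulations.** Let $(V,E)$ be a directed multigraph. The *components* of a set of edges are its weakly connected components, seen as sets of edges. A *circulation* is a vector of $\mathbb R_{\ge0}^E$ whose inflow equals its outflow at every vertex. It is *on* $Q\subseteq E$ if its support lies in $Q$. The *Parikh vector* of a walk counts the occurrences of each edge. We use three standard facts:

- A circulation is a nonnegative combination of at most $|E|$ simple cycles, with integer coefficients if it is integral.
- The Parikh vector of a walk is the sum of a simple path and an integral circulation.
- The restriction of an integral circulation to a component of its support is the Parikh vector of a closed walk, called an *Euler tour*, which may start at any vertex of the component.

We also need the following consequence of Farkas' lemma, proved in the appendix. It says that a long combination with a short sum consists mostly of short combinations with sum zero.

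**Lemma 2.1 (Trimming).** *Let $a_1,\dots,a_N\in\mathbb Z^d$ have norm at most $A\ge1$, and let $\kappa:=(d+1)!\,A^d$. Let $\mu\in\mathbb R^N_{\ge0}$ and $b:=\sum_j\mu(j)a_j$. We can write $\mu=\mu'+\sum_l\alpha_l\nu_l$, with at most $N$ terms in the sum, where:*

- *$\mu'\ge0$ and $|\mu'|\le\kappa\|b\|$;*
- *$\alpha_l\ge0$, $\nu_l\in\mathbb N^N$, $|\nu_l|\le\kappa$ and $\sum_j\nu_l(j)a_j=0$ for every $l$.*

## 3. Separators from runs with few checks

A *$\mathbb Z$-run* is a sequence $x_0,t_1,x_1,\dots,t_L,x_L$ with $x_i=x_{i-1}+\Delta_{t_i}\in\mathbb Z^P$, where $x_0$ and $x_L$ are markings. Step $i$ is *legal on $p$* if $x_{i-1}(p)\ge\Delta^-_{t_i}(p)$, or equivalently $x_i(p)\ge\Delta^+_{t_i}(p)$. It is *legal* if it is legal on every place. Both ends of a legal step are markings.

Any class of $\mathbb Z$-runs closed under appending legal steps yields an invariant. If only a few steps have to be legal, then this invariant has a small formula. The difficulty lies in turning such a $\mathbb Z$-run into a true run for a few copies.

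### 3.1. Checking first and last occurrences

We begin with a simple case, which shows how copies can lend tokens to each other.

**Lemma 3.1.** *Let $U\subseteq T$. Let $x,y,r$ be markings such that $y=x+\sum_{t\in U}z(t)\Delta_t$ for some $z\in\mathbb N^U$, and $r\ge\sum_{t\in U}\Delta_t^+$. Then $x+r\xrightarrow{*}y+r$.*

*Proof.* Schedule the $i$-th firing of $t$ at time $i/z(t)$, breaking ties arbitrarily. Just before a firing of $t$ at time $\beta$, each $u\in U$ has fired $\beta z(u)-f(u)$ times, where $f(u)\in[0,1]$ and $f(t)=1$. The current vector is thus
$$r+(1-\beta)x+\beta y+\sum_{u\in U}f(u)(\Delta_u^--\Delta_u^+)\ \ge\ \Delta_t^-.\qquad\square$$

**Theorem 3.2.** *Given a Petri net, one can compute in polynomial time a bi-invariant existential Presburger formula $\psi$ such that, for all markings $m,m'$,*
$$m\xrightarrow{*}m'\ \Longrightarrow\ \psi(m,m')\ \Longrightarrow\ (|T|+1)\,m\xrightarrow{*}(|T|+1)\,m'.$$
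*In particular, $\psi$ is a bi-separator for every pair whose denominator exceeds $|T|+1$.*

*Proof.* Let $\psi(m,m')$ state that there is a $\mathbb Z$-run from $m$ to $m'$ in which the first and last occurrences of every transition are legal. The formula guesses at most $2|T|$ legal steps. Between two consecutive ones, it guesses a multiset of transitions that occur among both the earlier and the later guessed steps. Every run qualifies, and the class is closed under appending and prepending legal steps. So, only the last implication remains.

Consider such a $\mathbb Z$-run. Let $u_1,\dots,u_k$ be its transitions in order of first occurrence. Let $f_j$ and $l_j$ be the times just after the first and last occurrences of $u_j$. Put $|T|+1$ pebbles, numbered from $0$, at time $0$. A placement of the pebbles represents the sum of the vectors at which they sit.

A pebble at $f_j$ or $l_j$ *guards* $u_j$. It contributes at least $\Delta^+_{u_j}$ to the sum, and guards no other transition. By Lemma 3.1, a pebble may advance from one marking to a later one if all transitions in between are guarded by other pebbles. We move the pebbles as follows.

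1. For $j=1,\dots,k$, advance pebble $j$ to $f_j-1$, and then through a legal step to $f_j$.
2. For $j=1,\dots,k$, advance pebble $j-1$ to $l_j$. Meanwhile, $u_i$ is guarded at $l_i$ if $i<j$, and at $f_i$ otherwise.
3. Advance pebbles $k,\dots,|T|$ to the end. Then do the same with the other pebbles, in increasing order of position. A transition occurring after $l_j$ has a later last occurrence, and so it is still guarded. $\square$

### 3.2. Pseudo-runs

To manage with five copies, we must check more steps. Let $\Lambda>n$. Given a $\mathbb Z$-run, let $\hat x_i(p):=x_i(p)$ if $x_j(p)<\Lambda$ for all $j\le i$, and $\hat x_i(p):=\omega$ otherwise. The *type* of step $i$ is $(\hat x_{i-1},t_i)$.

**Definition 3.3.** A *$\Lambda$-pseudo-run* is a $\mathbb Z$-run such that, whenever a step $i$ is illegal on a place $p$:

- **(P1)** $p$ holds at least $\Lambda$ tokens at some time $j<i$ and at some time $j\ge i$; and
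- **(P2)** at least $\Lambda$ earlier steps have the same type as step $i$.

**Proposition 3.4.** *One can compute in time $\Lambda^{O(d)}$ an existential Presburger formula $\varphi(m)$ that holds iff some $\Lambda$-pseudo-run leads from $m_{\rm src}$ to $m$.*

*Proof.* By (P1), finite entries of types are nonnegative. So, at most $K:=\Lambda n(\Lambda+1)^d$ steps are among the first $\Lambda$ of their type. By (P2), these steps are legal.

Consider the finite automaton whose states are pairs $(\hat x,y)$ with $\hat x\in([0..\Lambda-1]\cup\{\omega\})^P$ and $y\in([0..\Lambda+n]\cup\{\omega\})^P$. It can read $t$ if $t$ is legal on all finite entries of both vectors and the entries of $y$ remain in range. It then adds $\Delta_t$ to both vectors, and replaces by $\omega$ the entries of $\hat x$ that reach $\Lambda$. Initially, $\hat x=m_{\rm src}$ and $y=(\omega,\dots,\omega)$.

The formula guesses $K+d+1$ consecutive paths of this automaton, separated by *events*. An event is either empty, or a legal step (which the automaton also reads), or the *resumption* of a place $p$. A resumption requires the current value of $p$ to lie in $[\Lambda..\Lambda+n]$, and copies it to $y(p)$. The formula requires that:

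- the final vector is $m$;
- every type used in a path is the type of at least $\Lambda$ earlier events;
- every place with $\hat x(p)=\omega$ at the end has been resumed or satisfies $m(p)\ge\Lambda$.

The Parikh vectors of the paths between two states of a finite automaton are defined by an existential formula computable in polynomial time [SSMH04]. The vectors at the events are linear in these Parikh vectors. Hence, the formula can be computed within the stated time.

In a $\mathbb Z$-run described by the formula, a step illegal on $p$ lies in a path and has $\hat x(p)=y(p)=\omega$. Thus, (P1) and (P2) hold. Conversely, given a pseudo-run, take the first $\Lambda$ steps of each type as events. Resume each place that reaches $\Lambda$ and ends below $\Lambda$ at the last time it holds at least $\Lambda$ tokens. By (P1), all later steps are legal on that place. $\square$

The next three sections prove our main technical result.

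**Theorem 3.5.** *There is $\eta=d^{O(d)}$, depending only on $d$, such that the following holds for $\Lambda:=n^{\eta^{d+1}}$. If some $\Lambda$-pseudo-run leads from $m_{\rm src}$ to $m_{\rm tgt}$, then $5m_{\rm src}$ reaches $5m_{\rm tgt}$ in at most $\Lambda$ steps.*

*Proof of Theorem 1.1.* Every run is a pseudo-run, which gives Item 1. Appending a legal step to a pseudo-run yields a pseudo-run. So, the formula of Proposition 3.4 is preserved by transitions, and it holds at $m_{\rm src}$. If $5m_{\rm src}$ does not reach $5m_{\rm tgt}$, then it fails at $m_{\rm tgt}$ by Theorem 3.5. $\square$

## 4. The shape of a pseudo-run

Fix a $\Lambda$-pseudo-run $\rho=x_0,t_1,\dots,x_L$ from $m_{\rm src}$ to $m_{\rm tgt}$. The exponent $\eta$ is defined below. One of the $d+1$ disjoint intervals $[n^{\eta^j},n^{\eta^{j+1}})$, for $j\in[0..d]$, contains none of the $d$ numbers $\max_ix_i(p)$. Call it $[\lambda,\lambda^\eta)$. Let $I$ be the set of places that reach $\lambda^\eta$. The other places stay below $\lambda$, and by (P1) all steps are legal on them.

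Let $G=(V,E)$ be the graph whose vertices are the restrictions of the $x_i$ to $P\setminus I$. It has an edge labelled $t$ from $v$ to $v'$ if some step of $\rho$ leads from $v$ to $v'$ by $t$. We have $|V|\le\lambda^d$ and $|E|\le\lambda^{d+1}$, and $\rho$ is a walk of $G$. If $I=\emptyset$, then a simple path with the same ends is a run, and we fire it five times. So, assume $I\neq\emptyset$.

The *effect* $\Delta(e)\in\mathbb Z^I$ of an edge labelled $t$ is the restriction of $\Delta_t$ to $I$. We extend it linearly to vectors of $\mathbb R^E$ and to walks, and write $\Delta_p$ for its entry at a place $p$.

**Parameters.** A quantity is *small* if it is at most $\lambda^{d^{O(d)}}$, with an absolute constant in the exponent. Only finitely many such bounds occur below, and none depends on the parameters that we now define. Let
$$D:=(2d+2)^d,\qquad h:=5(d+1)(3d+10)D.$$
Fix an integer $c=d^{O(d)}$, depending only on $d$, such that $C:=\lambda^c$ exceeds $100(h+d)$ and all the small bounds. Let
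$$X:=C^{3d+10},\quad Y:=X^{d+1},\quad R:=Y^5,\quad \Theta:=Y^6,\quad Z:=RC^h=R^{D+1}.$$
Finally, let $\eta:=6(d+1)(3d+10)(h+2)c$, so that $\Theta^{h+2}=\lambda^\eta\le\Lambda$.

### 4.1. Segments and routes

We first isolate the edges that may not be repeated freely.

**Lemma 4.1.** *There is an integral circulation $\nu$ of small size and effect $0$ such that the number $B$ of steps of $\rho$ outside the support of $\nu$ is small.*

*Proof.* Write the Parikh vector of $\rho$ as a simple path plus $\sum_z\mu(z)z$, with at most $|E|$ simple cycles $z$. Each cycle has effect of norm at most $n|V|$, and the sum has effect of norm at most $n+n|V|$. Apply Lemma 2.1 to these effects, and let $\nu:=\sum_l\sum_z\nu_l(z)z$. An edge outside the support of $\nu$ is used only by the path and by $\mu'$. So, $B\le|V|(1+|\mu'|)$. $\square$

We call these $B$ steps *rare*, and write $\rho=w_0e_1w_1\cdots e_Bw_B$ accordingly. The *segment* $w_j$ starts at a vertex $v_j$. It stays in the component $Q_j$ of the support of $\nu$ that touches $v_j$ (we let $Q_j:=\emptyset$ if there is none). Every edge in the support of $\nu$ belongs to some $Q_j$, since $\rho$ uses all edges of $G$.

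The next lemma is the only place where the proof of Theorem 3.5 uses (P2).

**Lemma 4.2.** *Both ends of every segment are markings. Moreover, each $p\in I$ holds at least $\lambda^\eta$ tokens in some $x_i$ that is a marking.*

*Proof.* Steps of the same type use the same edge. Since $B<\Lambda$, rare steps are legal by (P2). The first step that takes $p$ to a value of at least $\lambda^\eta$ is the first of its type, and so it is legal too. $\square$

A *route* is a walk $w_0'e_1w_1'\cdots e_Bw_B'$, where each $w_j'$ is a walk in $Q_j$ with the same ends as $w_j$. Fix a route in which all $w'_j$ are simple paths, and call it the *skeleton*. Its length and the effects of its prefixes are small.

Let $g,g'\in\mathbb Z^I$, extended by zeros to $P$. A route $\pi$ *carries $g$ to $g'$* if its labels form a run from $m_{\rm src}+g$ to $m_{\rm tgt}+g'$. In that case, $g'-g=\Delta(\pi)-\Delta(\rho)$. The steps of a route are always legal outside $I$. They are legal on $I$ whenever all places of $I$ hold at least $n$ tokens.

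### 4.2. Correcting effects

The following lemma lets us correct a discrepancy at a cost proportional to its norm.

**Lemma 4.3.**

1. *Let $y$ be an integer combination of vectors $\Delta(\pi)-\Delta(\rho)$, where $\pi$ ranges over routes. Then $y=\Delta(\chi)$ for an integral circulation $\chi$ on the support of $\nu$ with $|\chi|\le C(\|y\|+1)$.*
2. *Let $S\subseteq I$ and $y=\sum_{j=0}^By_j$, where each $y_j$ vanishes on $S$ and is the effect of a circulation on $Q_j$. Then there are circulations $\chi_j$ on $Q_j$, with effects vanishing on $S$, such that $\sum_j\Delta(\chi_j)=y$ and $\sum_j|\chi_j|\le C\|y\|$.*

*Proof.* (1) The Parikh vectors of $\pi$ and $\rho$ differ by an integer vector that conserves flow and vanishes outside the support of $\nu$. By adding a large multiple of $\nu$, we obtain an integral circulation of effect $y$. Write it as $\sum_z\mu(z)z$ with at most $|E|$ simple cycles and integer coefficients, and apply Lemma 2.1. The coefficients $\mu-\sum_l\lfloor\alpha_l\rfloor\nu_l$ are nonnegative integers and give the same effect. Their sum is at most $\kappa(\|y\|+|E|)$, where $\kappa$ is small.

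(2) Decompose the circulation of effect $y_j$ into simple cycles, and apply Lemma 2.1 to their effects on $S$. Here $b=0$, and so $\mu'=0$. Thus, the circulation is a nonnegative combination of small integral circulations on $Q_j$ whose effects vanish on $S$. Apply Lemma 2.1 again to the full effects of these circulations, for all $j$ together, and keep $\mu'$. $\square$

## 5. Imitating a walk at a smaller scale

We want to reproduce a small fraction of the effect of a long walk. It is not enough to multiply its Parikh vector by that fraction. For example, a walk may move $\Theta^a$ tokens back and forth $\Theta^b$ times, pay one token of a third place per round trip, and add a token to a place $p$ at each step. Its gain on $p$ is then the *product* of two resources. Our imitation replaces the base $\Theta$ by the much smaller base $C$. It gains about $C^{a+b}$ tokens on $p$, and borrows about $C^a$ and $C^b$ tokens from the other places.

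Throughout the section, fix a factor $w$ of a segment $w_j$, an index $k\in[1..h]$, and *heights* $a\in[0..k]^I$ such that:

> **(H)** if $a(p)<k$, then every factor of $w$ changes $p$ by at most $\Theta^{a(p)}$.

Let $f$ be the Parikh vector of $w$, and let $E_s:=\{e\in E:f(e)\ge\Theta^s\}$ for $s\ge0$.

**Definition 5.1.** A circulation $z$ is *$s$-balanced* if it is on $E_s$, and $\Delta_p(z|_H)=0$ for every $p\in I$, every $i\ge0$ with $i+a(p)<s$, and every component $H$ of $E_i$.

Taking $i=0$ shows that $\Delta_p(z)=0$ whenever $z$ is $s$-balanced and $a(p)<s$.

**Lemma 5.2.** *For each $s\in[0..k]$, we can write $f=r+\sum_z\mu(z)z$ with $r\ge0$ and $\mu\ge0$, where $|r|/\Theta^s$ is small and $z$ ranges over at most $|E|$ integral $s$-balanced circulations of small size.*

*Proof.* Decompose $f$ into a simple path and at most $|E|$ simple cycles. The cycles that leave $E_s$ have total coefficient at most $|E|\Theta^s$. Put them, and the path, into $r$.

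We now treat the places $p$ with $a(p)<s$ in order of nondecreasing height. Let $i:=s-1-a(p)$. We maintain that each term $z$ is on $E_s$ and lies in a single component of $E_i$. This holds for simple cycles, and it persists when $i$ decreases.

Let $H$ be a component of $E_i$. The walk $w$ takes at most $|E|\Theta^i$ steps outside $E_i$. They cut it into at most $2|E|\Theta^i$ factors, each inside one component. By (H), we have $|\Delta_p(f|_H)|\le2|E|\Theta^s$. Therefore,
$$\Big|\sum_{z\text{ in }H}\mu(z)\Delta_p(z)\Big|\le2|E|\Theta^s+n\,\big|r|_H\big|.\tag{1}$$

While $H$ contains terms $z,z'$ with $\Delta_p(z)>0>\Delta_p(z')$, move as much of them as possible into the new term $|\Delta_p(z')|z+\Delta_p(z)z'$, whose effect on $p$ is zero. One of $z,z'$ disappears, so the number of terms does not grow. Eventually, the nonzero effects on $p$ in $H$ are integers of the same sign. The total coefficient of these terms is then bounded by the right-hand side of (1). Move them into $r$.

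After doing so for every $H$, each term has effect zero on $p$ in each component of $E_i$. Since it is on $E_i$, the same holds for the components of $E_{i'}$ with $i'\le i$. Later combinations preserve these equations. So, the final terms are $s$-balanced.

Suppose that, before a place is treated, terms have size at most $A$ and $|r|\le A'\Theta^s$. Afterwards, these bounds hold with $2nA^2$ and $A'+|V|A(2|E|+nA')$. They are therefore still small after $d$ places. $\square$

Next, we repeat a balanced circulation many times while disturbing each place only in proportion to $C^{a(p)}$.

**Lemma 5.3.** *Let $z$ be an integral $k$-balanced circulation with $|z|\le C$, and let $q\in\mathbb N$. There is a closed walk at $v_j$ in $Q_j$, of length at most $2(q+1)C^{k+2}$, such that for every $p\in I$:*

1. *its effect on $p$ is within $C^{a(p)+4}$ of $qC^{k+1}\Delta_p(z)$;*
2. *each of its prefixes changes $p$ by at most $(q+1)C^{a(p)+7}$.*

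*Proof.* If $Q_j=\emptyset$, then $z=0$ and the empty walk works. Otherwise, let $\tau_{-1}:=\nu|_{Q_j}$ and $\tau_k:=qz$. For $s\in[0..k-1]$, let $\tau_s$ be the sum of the circulations that Lemma 5.2 gives for $s$, each taken once. We have $|\tau_s|\le C$ for $s<k$, and $\tau_s$ is $s$-balanced for $s\ge0$.

Let $F_s$ be the support of $\tau_s$. For $0\le s<k$, the remainder in Lemma 5.2 has size below $\Theta^{s+1}$, which implies $E_{s+1}\subseteq F_s$. Thus,
$$Q_j=F_{-1}\supseteq E_0\supseteq F_0\supseteq E_1\supseteq\cdots\supseteq E_k\supseteq F_k.$$

For each component $H$ of $F_s$, we define a closed walk $W(H)$, from any prescribed vertex of $H$, by downward induction on $s$. Take an Euler tour of $\tau_s|_H$. If $s<k$, then, for each component $H'\subseteq H$ of $F_{s+1}$, insert $C$ copies of $W(H')$ at the first visit of $H'$. The Parikh vector of $W(H)$ is
$$\sum_{i=s}^kC^{i-s}\,\tau_i|_H.\tag{2}$$

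We claim that $W(Q_j)$ is as required. Its length is bounded by (2). Fix $p$ and write $a$ for $a(p)$. Each component of $E_{s+1}$ lies inside $H$ or is disjoint from it. So, by Definition 5.1, the terms of (2) with $i>s+1+a$ have effect zero on $p$. For $s=-1$, the terms with $i<k$ thus contribute at most $2C^{a+1}\cdot nC\le C^{a+4}$ in absolute value. This proves Item 1.

The same observation gives $|\Delta_p(W(H))|\le2(q+1)C^{a+3}$ for every $s$ and $H$. At each of the $k+2\le C$ levels, a prefix of $W(Q_j)$ contains a prefix of one Euler tour and at most $C|V|\le C^2$ complete walks of the next level. Hence, it changes $p$ by at most
$$C\big((q+1)C^2+2(q+1)C^{a+5}\big)\le(q+1)C^{a+7}.\qquad\square$$

We now combine the two lemmas. We follow $w$ on a set $S$ of places, and omit cycles that are not needed for this purpose.

**Proposition 5.4.** *Let $\delta:=\alpha\Delta(w)$ with $\alpha\in[0,1]$. Let $S\subseteq I$ and $\theta\ge\Theta^{k+1}$ be such that $\|\delta|_S\|\le\theta$. There is $\delta'\in\mathbb R^I$ such that:*

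1. *$\delta'$ agrees with $\delta$ on $S$, $\|\delta'\|\le C\theta$, and $\delta-\delta'$ is the effect of a circulation on $Q_j$;*
2. *for every $\varepsilon>0$ with $\varepsilon\theta\le YRC^k$, some closed walk at $v_j$ in $Q_j$, of length at most $\Theta C^{k+4}$, imitates $\varepsilon\delta'$ in the following sense. For each prefix $\pi$ there is $\beta\in[0,1]$, with $\beta=1$ for the whole walk, such that*
$$|\Delta_p(\pi)-\beta\varepsilon\delta'(p)|\le RC^{a(p)}/Y\quad\text{for all }p\in I.$$

*Proof.* Write $f=r+\sum_z\mu(z)z$ by Lemma 5.2 with $s=k$. We have $\|\Delta(r)\|\le C\Theta^k\le\theta$. So, $\sum_z\alpha\mu(z)\Delta(z)$ has norm at most $2\theta$ on $S$. Apply Lemma 2.1 to the effects on $S$. It yields $0\le\mu'\le\alpha\mu$ with the same sum on $S$, and such that $|\mu'|/\theta$ is small. Item 1 holds for
$$\delta':=\alpha\Delta(r)+\sum_z\mu'(z)\Delta(z).$$

Let us prove Item 2. Since $YR=\Theta$, we have $\varepsilon\le(C/\Theta)^k$. We claim that
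$$\varepsilon|\Delta_p(r)|\le C^{a(p)+1}.\tag{3}$$
If $a(p)=k$, then this follows from $\|\Delta(r)\|\le C\Theta^k$. Otherwise, all $\Delta_p(z)$ vanish, so $|\Delta_p(r)|=|\Delta_p(w)|\le\Theta^{a(p)}$, and (3) follows again.

Let $q_z:=\lfloor\varepsilon\mu'(z)/(Y^3C^{k+1})\rfloor$. As $\mu'(z)\le C\theta$, we have $q_z\le Y^3$. A *round* is the concatenation, over the at most $C$ terms $z$, of the walks of Lemma 5.3 for $z$ and $q_z$. Our walk consists of $Y^3$ rounds, so it has the stated length.

Rounding $q_z$ down changes the effect on $p$ by at most $C^{k+1}|\Delta_p(z)|$. This is zero if $a(p)<k$, and at most $C^{a(p)+2}$ otherwise. So, the effect of a round on $p$ is within $2C^{a(p)+5}$ of $\varepsilon Y^{-3}\sum_z\mu'(z)\Delta_p(z)$. For a prefix with $i$ complete rounds, take $\beta:=i/Y^3$. By (3) and Lemma 5.3(2), the error is at most
$$C^{a(p)+1}+2Y^3C^{a(p)+5}+2Y^3C^{a(p)+8}\le Y^4C^{a(p)}=RC^{a(p)}/Y.\qquad\square$$

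## 6. Constructing five routes

We use the following *stopping procedure*, with thresholds $\theta_1\le\dots\le\theta_d$. Initially, all places of $I$ are *running*. Whenever $\ell$ places are running and one of them has value at least $\theta_\ell$, we *stop* one such place for good. Several places may be stopped, one after the other, at the same time. A place is stopped at the latest when it reaches $\theta_d$.

### 6.1. Creating a surplus

**Lemma 6.1.** *Some route of length at most $R^D$ carries $0$ to a vector $g_1$ with $R\le g_1(p)\le Z$ for all $p\in I$.*

*Proof.* Let $R_\ell:=R^{(2d+2)^\ell}$. Run the stopping procedure on $x_0,\dots,x_L$ with $\theta_\ell:=R_{\ell-1}^2$. As $\theta_d\le R^D\le\lambda^\eta$, every place of $I$ is stopped. By (P1), all steps are legal on the running places.

The stopping times cut $\rho$ into stages. Within each stage, repeatedly delete the part between two times that lie in the same segment, have the same vertex, and agree on the running places. We obtain a route. Its steps see the same values as in $\rho$ on the running places, so they are legal on these places.

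The stage with $\ell\ge1$ running places now has length at most $CR_{\ell-1}^{2d}$, and the last stage has length at most $C\le R_0$. By induction, at most $R_\ell$ steps remain once only $\ell$ places are running. So, a place stopped at threshold $\theta_\ell$ keeps at least $R_{\ell-1}^2-nR_{\ell-1}\ge R+n$ tokens. Thus, all steps are legal and $g_1(p)\ge R$. Finally, $g_1(p)\le n+nR^D\le Z$. $\square$

### 6.2. Slices

A *curve* is a function $\gamma\colon[0,L]\to\mathbb R^I$ that interpolates the vectors $x_i$, restricted to $I$, linearly between some integer *sample times*. The sample times must include both ends of every segment. The *full curve* samples all times. The *nonnegative curve* samples the times at which $x_i$ is a marking. It is a curve by Lemma 4.2.

Intuitively, a slice is a small fraction of $\rho$ that follows each place until it becomes large, and then leaves its tokens there. Formally, a *slice* is given by a curve $\gamma$, a sample time $\zeta$ at which it ends, an *index* $k\in[1..h]$, a *level* $\theta\ge\Theta^{k+1}$, and an *amount* $N$ with $0<N\le X^dRC^k$. Its *scale* is $\varepsilon:=N/\theta\le1$. We run the stopping procedure on $\gamma$ over $[0,\zeta]$, with $\theta_\ell:=\theta C^{3\ell}$. We require that $\gamma$ be nonnegative on each place for as long as that place is running.

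Cut $[0,\zeta]$ at the ends of the segments, at the stopping times, and at the sample times just before and after each stopping time. This gives at most $2B+1+3d\le C$ *pieces*. To each piece we assign a vector $\delta'$. If the piece lies within a rare step, then $\delta':=0$.

Otherwise, the piece lies in a segment $w_j$. The displacement of $\gamma$ along it is $\delta=\alpha\Delta(w)$, for a factor $w$ of $w_j$ and some $\alpha\in[0,1]$. Let $S$ be the set of places running inside the piece, and $\ell:=|S|$. These places have values in $[0,\theta C^{3\ell}]$ at both ends of the piece. Let $a(p)$ be the least $a\in[0..k]$ such that $a=k$, or $x_i(p)<\Theta^a$ for all $i$ up to the end of $w_j$. If $a(p)<k$, then these values are nonnegative by (P1), and so (H) holds.

We take $\delta'$ from Proposition 5.4, applied with $\theta C^{3\ell}$ in place of $\theta$. Since $\varepsilon\theta C^{3\ell}\le NC^{3d}\le YRC^k$, the proposition also gives a closed walk that imitates $\varepsilon\delta'$. We call it the *move* of the piece.

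Let $u\colon[0,\zeta]\to\mathbb R^I$ be the function that starts at $0$, is linear on each piece, and changes by $\delta'$ along it.

**Lemma 6.2.** *For every $\xi\in[0,\zeta]$:*

1. *all entries of $u(\xi)$ are at least $-C$, and those of the places stopped by time $\xi$ are at least $\theta$;*
2. *$\|u(\xi)\|\le\theta C^{3d+2}$;*
3. *$\|\gamma(\zeta)-u(\zeta)-\sum_jy_j\|\le C$, where each $y_j$ is the effect of a circulation on $Q_j$ and vanishes on the places that are never stopped.*

*Proof.* By linearity, it suffices to consider ends of pieces. There, $\gamma-u$ is the sum of the vectors $\delta-\delta'$ of the earlier pieces inside segments, plus a vector of norm at most $n(B+1)\le C$ due to $\gamma(0)$ and the rare steps. Together with Proposition 5.4(1), this gives Item 3. It also gives Item 1 for running places.

A place stopped at threshold $\theta C^{3\ell}$ has at that time an entry of at least $\theta C^{3\ell}-C$. Each of the at most $C$ later pieces changes this entry by at most $C\cdot\theta C^{3\ell-3}$, so it remains at least $\theta$. Item 2 follows by summing the bounds on $\|\delta'\|$. $\square$

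### 6.3. Prescribing the surplus

We use two families of slices.

- For $k\in[1..h]$, the *auxiliary slice* $k$ has the full curve, end $L$, index $k$, level $\Theta^{k+1}$ and amount $RC^k$. Its thresholds are below $\Theta^{k+2}\le\Lambda$. So, running places are nonnegative by (P1).
- Enumerate $I$ as $p_1,p_2,\dots$ so that the maxima $M_1\le M_2\le\cdots$ of these places on the nonnegative curve are sorted. By Lemma 4.2, $M_i\ge\Theta^{h+2}$. The *peak slice* $i$ has the nonnegative curve, and ends at a sample time $\zeta_i$ at which $p_i$ has value $M_i$. It has index $h$, level $M_i$ and amount $Z_i:=X^iZ$.

Let $\varepsilon_i:=Z_i/M_i$, and let $u_i$ be the final value of $u$ in peak slice $i$. The peak slices produce the surplus that we want. The auxiliary slices provide the tokens that moves borrow, each paying for moves of slightly larger index.

**Proposition 6.3.** *Some route of length at most $\Theta C^{h+7}$ carries $g_1$ to a vector $g_2$ such that $\|g_2-\sum_i\varepsilon_iu_i\|\le C^{3d+3}Z$.*

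*Proof.* We insert all moves into the skeleton. At the start of segment $j$, we insert the moves for the pieces in $w_j$, slice after slice. We take first the auxiliary slices $1,\dots,h$, and then the peak slices. The moves of one slice are taken in chronological order. There are at most $(h+d)C\le C^2$ moves, which gives the bound on the length.

Start this route at $m_{\rm src}+g_1$, and consider a place $p\in I$ at any moment. Its value is the sum of:

- its initial value, which is at least $R$;
- the effect of a prefix of the skeleton, which is at least $-C$;
- for each slice, a value $\varepsilon u(\xi)(p)\ge-C$, where $\xi$ records how far the slice has advanced;
- the errors of the moves begun so far.

Let $b$ be the largest height of $p$ in these moves, or $0$ if there is none. The errors total at most $C^2\cdot RC^b/Y\le RC^{b-3}/4$ in absolute value. If $b\le3$, then this is at most $R/4$.

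Suppose that $b\ge4$. Consider a move, already begun, in which $p$ has height $b$. Let $w_j$ be its segment. Its index is at least $b$. By minimality of heights, $p$ reaches $\Theta^{b-1}$ in $\rho$ by the end of $w_j$. The thresholds of auxiliary slice $b-3$ are below $\Theta^{b-1}$, so that slice stops $p$ by the end of $w_j$. All its moves up to segment $j$ have already been completed. By Lemma 6.2(1), it contributes at least its amount $RC^{b-3}$ to $p$, which covers the errors.

In both cases, $p$ holds at least $R/2\ge n$ tokens. So, all steps are legal.

At the end, the peak slices contribute $\sum_i\varepsilon_iu_i$. By Lemma 6.2(2), the auxiliary slices contribute a vector of norm at most $\sum_kRC^kC^{3d+2}\le2C^{3d+2}Z$. Each of $g_1$, the sum of the errors, the effect of the skeleton and $\Delta(\rho)$ has norm at most $Z$. This gives the bound on $g_2$. $\square$

### 6.4. Matching the two ends

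The reverse of $\rho$ is a $\mathbb Z$-run of the transposed net. It satisfies (P1) and the conclusions of Lemmas 4.1 and 4.2, with the graph, the segments and the curves reversed. So, Lemma 6.1 and Proposition 6.3 apply to it. We let its peak slices end at the same positions $\zeta_i$ of $\rho$, and write $u'_i$ for their final values. Reversing the two resulting routes, we obtain a route that carries some $g_3$ to some $g_4$, and a route that carries $g_4$ to $0$, where
$$\Big\|g_3-\sum_i\varepsilon_iu_i'\Big\|\le C^{3d+3}Z.$$

It remains to connect $g_2$ to $g_3$. The point is that $u_i$ and $u'_i$ differ substantially only on the places $p_{i'}$ with $i'>i$, whose surplus is much larger.

**Proposition 6.4.** *Some route of length at most $\Theta C^{h+7}$ carries $g_2$ to $g_3$.*

*Proof.* Peak slice $i$ never stops $p_1,\dots,p_i$, in either direction, since these places do not exceed $M_i$ on its curve. Lemma 6.2(3) thus gives $u_i(p_i)\ge M_i-C$. By Lemma 6.2(1) and Proposition 6.3,
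$$g_2(p_i)\ge Z_i-dC-C^{3d+3}Z\ge\tfrac34Z_i.\tag{4}$$

Apply Lemma 6.2(3) in both directions, noting that reversal negates effects. It shows that $u_i'-u_i$ is within $2C$ of a sum $\sum_jy_j$, where $y_j$ is the effect of a circulation on $Q_j$ and vanishes on $p_1,\dots,p_i$. By Lemma 6.2(2), this sum has norm at most $M_iC^{3d+3}$. By Lemma 4.3(2), it equals $\sum_j\Delta(\chi_{i,j})$ for circulations $\chi_{i,j}$ on $Q_j$ whose effects vanish on $p_1,\dots,p_i$, with $\sum_j|\chi_{i,j}|\le M_iC^{3d+4}$.

Let $\chi_j:=\sum_i\varepsilon_i\chi_{i,j}$. We have $\sum_j|\chi_j|\le2C^{3d+4}X^dZ\le YZ$. Moreover,
$$\sum_j|\Delta_{p_i}(\chi_j)|\le nC^{3d+4}\sum_{i'<i}Z_{i'}\le\tfrac14Z_i,\tag{5}$$
$$\Big\|g_3-g_2-\sum_j\Delta(\chi_j)\Big\|\le3C^{3d+3}Z.\tag{6}$$

For each $j$, write $\chi_j/Y$ as a combination of at most $|E|$ simple cycles, round the coefficients down, and add $\nu|_{Q_j}$. The result is an integral circulation with support $Q_j$. Its Euler tour has length at most $Z+C$, and effect within $C$ of $\Delta(\chi_j)/Y$. Let $\pi$ be the route obtained by inserting $Y$ copies of this tour into the skeleton at the start of segment $j$, for every $j$.

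The effect of each prefix of $\pi$ is within
$$n(Z+C)+(B+1)YC+C\le C^2Z$$
of $\sum_{j'<j}\Delta(\chi_{j'})+\beta\Delta(\chi_j)$, for some $j$ and $\beta\in[0,1]$. For the whole of $\pi$, we can take $j=B$ and $\beta=1$. By (4) and (5), if we start $\pi$ at $m_{\rm src}+g_2$, then $p_i$ always holds at least $Z_i/2-C^2Z$ tokens.

The route $\pi$ misses $g_3$ by $y:=g_3-g_2-(\Delta(\pi)-\Delta(\rho))$. By (6), $\|y\|\le4C^{3d+3}Z$. Each of $g_2$ and $-g_3$ is a sum of two vectors $\Delta(\pi')-\Delta(\rho)$ with $\pi'$ a route. So, Lemma 4.3(1) yields an integral circulation on the support of $\nu$, with effect $y$ and size at most $5C^{3d+4}Z$. Split it into simple cycles and insert them into $\pi$. This is possible, as $\pi$ visits every vertex of $Q_j$ in segment $j$.

The insertion changes each intermediate value by at most $5C^{3d+5}Z$. Since $Z_i\ge C^{3d+10}Z$, all places of $I$ still hold at least $n$ tokens throughout. Hence, the new route carries $g_2$ to $g_3$. Its length is at most $3CYZ=3\Theta C^{h+1}$. $\square$

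*Proof of Theorem 3.5.* Let $g_0:=g_5:=0$. For each $i\in[1..5]$, we have constructed a run from $m_{\rm src}+g_{i-1}$ to $m_{\rm tgt}+g_i$. Add $(5-i)m_{\rm src}+(i-1)m_{\rm tgt}$ to all its markings. The five runs then form a single run from $5m_{\rm src}$ to $5m_{\rm tgt}$. Its length is at most $5\Theta C^{h+7}\le\Theta^{h+2}\le\Lambda$. $\square$

## 7. Approximating denominators

An algorithm *approximates the denominator within factor $K$* if it reports when $\mathrm{den}(m_{\rm src},m_{\rm tgt})=\infty$, and otherwise outputs some $k$ with $1\le k\le K\cdot\mathrm{den}(m_{\rm src},m_{\rm tgt})$ and $km_{\rm src}\xrightarrow{*}km_{\rm tgt}$. Numbers are encoded in binary.

**Corollary 7.1.** *Approximating the denominator is:*

1. *possible within factor $|T|+1$ in polynomial time with an NP oracle;*
2. *possible within factor $5$ in exponential space, and in polynomial space if $d$ is fixed;*
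3. *Ackermann-hard within every factor below $2$.*

*Proof.* (1) Let $\psi$ be the formula of Theorem 3.2. The formula $k\ge1\land\psi(km_{\rm src},km_{\rm tgt})$ is existential, with $k$ as a variable. Satisfiability of such formulas is in NP, and satisfiable ones have solutions of polynomial bit size (see [Sch86]). If there is no solution, then the denominator is infinite. Otherwise, find the least solution $k$ by binary search, and output $(|T|+1)k$. This is correct by Theorem 3.2.

(2) By Item 1, we may assume that the denominator is finite, and hence at most exponential. For $k=1,2,\dots$, test whether $5km_{\rm src}$ reaches $5km_{\rm tgt}$ within $(kn)^{\eta^{d+1}}$ steps, and output $5k$ at the first success. By Theorem 3.5, this happens at the latest when $k$ is the denominator. Each test guesses a run step by step, storing one marking and a counter. By Savitch's theorem, it takes space polynomial in $\eta^{d+1}$ and the input size.

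(3) We reduce from reachability, which is Ackermann-hard [Ler21, CO21]. Add a new place with one token in both markings, and call the resulting markings $m$ and $m'$. Add a transition that consumes $2m$ and produces $2m'$. It is never enabled in a run from $m$, because the new place holds one token. So, $\mathrm{den}(m,m')$ is $1$ if $m_{\rm src}\xrightarrow{*}m_{\rm tgt}$, and $2$ otherwise. $\square$

## 8. Conclusion

Every instance of Petri net reachability has a run for five copies or a Presburger separator, of at most doubly exponential size. Thus, an unreachable pair can require separators of non-elementary size only if it becomes reachable when tokens are split into fifths.

Two questions are not settled here. First, the threshold at which denominators become approximable in elementary time lies between $2$ and $5$, and we do not know whether two copies suffice. Second, our separators are invariant by construction, but checking that they exclude the target is an unsatisfiability query for existential Presburger arithmetic. It would be interesting to obtain quantifier-free separators of the same size with a local check, as [BE24] does for the continuous semantics.

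## Appendix A. Missing proofs

*Proof of Lemma 2.1.* Call a nonzero vector $\nu\ge0$ a *relation* if $\sum_j\nu(j)a_j=0$. Start with $\mu':=\mu$. While the support of $\mu'$ contains the support of a relation, choose such a relation with minimal support. By minimality, the linear dependencies among the vectors of its support form a line. So, the support has at most $d+1$ elements. By Cramer's rule, we can scale the relation to an integer vector $\nu_l$ with entries at most $d!\,A^d$. Subtract from $\mu'$ the largest multiple $\alpha_l\nu_l$ that keeps it nonnegative. The support of $\mu'$ shrinks, so this happens at most $N$ times. The equation $\sum_j\mu'(j)a_j=b$ is preserved.

At the end, the support of $\mu'$ carries no relation. By Farkas' lemma, in the form of Gordan's theorem [Sch86], some $y\in\mathbb R^d$ satisfies $y\cdot a_j\ge1$ for all $j$ in this support. A basic solution of this system has $\|y\|\le d!\,A^d$, again by Cramer's rule. Therefore,
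$$|\mu'|\le\sum_j\mu'(j)\,(y\cdot a_j)=y\cdot b\le\kappa\|b\|.\qquad\square$$
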